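\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Second-Moment Proof of the Stopping Time Bound\\ for Classifier-Based Sequential Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sequential test of Hsu and Shekhar, which feeds a data stream to a classifier with $L+1$ labels and bets on the most frequent label so far against the null label. Their main theorem says that, for a separable classifier, the test has level $\alpha$, power one, and expected stopping time $\mathcal{O}(\log(1/(\alpha\Delta))/\Delta^2)$, where $\Delta$ is the gap between the probabilities of the true label and the null label.

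We give a short, self-contained proof of this theorem by optional stopping and one variance computation. It needs no exponential concentration inequality, no union bound, and no regret theorem from online learning. It yields the bound $(16\log(1/(\alpha\Delta))+178)/\Delta^2$, which does not depend on $L$ and is always smaller than the original non-asymptotic bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sequential hypothesis testing goes back to Wald~\cite{Wald1945}, whose tests let the data determine the sample size. A level-$\alpha$ power-one test~\cite{Darling1968} stops with probability at most $\alpha$ under the null and stops almost surely under the alternative. Its efficiency is measured by its expected stopping time. Hsu and Shekhar~\cite{HS2026} constructed such a test for hypotheses that are known only through offline data. A classifier trained on those data labels each new observation, and a bettor wagers that the most frequent label so far (the \emph{leader}) is more likely to come next than the null label. Their main result~\cite[Theorem~3.2]{HS2026} proves the level-$\alpha$ power-one property and bounds the expected stopping time. The aim of this paper is a simpler proof of that result, for the same test and under the same assumptions.

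The difficulty lies in the leader. Since it changes with the data, the payoffs of the bets are not i.i.d., and their conditional means can be negative. One cannot just wait for the leader to settle on the true label. That waiting time is governed by the gap between the two most likely labels, which may be far smaller than the gap $\Delta$ in the theorem.

One way to analyze a betting test is to bound the probability that the wealth is still small at time $n$, and then sum over $n$; see~\cite{Shekhar2024,Chen2025}. The proof in~\cite{HS2026}, which is the only earlier proof of the theorem that we know, takes this route through four lemmas. It builds two families of good events from the Hoeffding and Azuma inequalities, with a union bound over labels and times. On these events it combines a bandit-style analysis of the leader with a regret bound from online convex optimization, and it then solves for two burn-in times.

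An older way, due to Wald~\cite{Wald1944,Wald1945}, is to take expectations at the stopping time itself. Robbins and Siegmund~\cite{Robbins1974}, and later Lorden and Pollak~\cite{Lorden2005}, used it for parametric tests with plug-in estimates, where one must account for the estimation error accumulated before stopping. Recent nonparametric uses include~\cite{Agrawal2025,Orabona2026}. The closest to ours is Orabona's analysis~\cite{Orabona2026} of mixtures of bets on i.i.d.\ payoffs, which restricts the mixture to an interval of good bets and then applies a bounded stopping argument. Those results do not cover a changing leader. Table~\ref{tab:methods} groups these works. Separately, Ota et al.~\cite{Ota2026} obtain a bound free of the number of labels for a different test, which certifies that a prespecified label is the mode.

\begin{table}[t]
\centering
\begin{tabular}{c|cc}
\hline
 & Summing tail probabilities & Optional stopping \\
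\hline
I.i.d.\ payoffs & \cite{Chen2025} & \cite{Wald1945,Agrawal2025,Orabona2026} \\
Payoffs learned from the stream & \cite{HS2026,Shekhar2024} & This paper; \cite{Robbins1974,Lorden2005} (parametric) \\
\hline
\end{tabular}
\caption{Some analyses of expected stopping times, by payoff (rows) and method (columns).}
\label{tab:methods}
\end{table}

We follow Wald's route. Let $S$ be the total payoff at the (truncated) stopping time, and let $m$ be the mean of that time. The whole argument is the pair of inequalities
\begin{equation}
\label{eq:sandwich}
\Delta m-6\sqrt m\;\le\;\EE[S]\;\le\;\frac{\Delta m}{2}+\frac{4}{\Delta}\log\frac{8}{\alpha\Delta},
\end{equation}
which we solve for $m$. The right inequality holds because the wealth is at most $2/\alpha$ at the stopping time, so some bet of size about $\Delta$ has not won much. This is the localization idea of~\cite{Orabona2026}. The left inequality says that following the leader costs at most $6\sqrt m$ up to \emph{any} bounded stopping time of mean $m$. It is the step that we contribute, and it replaces all the concentration arguments. We derive it from the classical second-moment form of Wald's identity~\cite{Chow1965}, applied to the vector of label counts. Each observation adds total variance at most one to this vector, which is why $L$ never appears. We share two elementary steps with~\cite{HS2026}: comparing the counts of the leader and the true label, and using $\log(1+x)\ge x-x^2$.

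\paragraph{Organization}
Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:main} states the test and the theorem. Section~\ref{sec:extensions} notes two by-products of the argument. The complete proof is in Appendices~\ref{app:background} and~\ref{app:proof}.

\section{Problem Formulation}
\label{sec:problem}

We use the setting of~\cite{HS2026}. Let $L\ge1$, $\calL=\{0,\ldots,L\}$ and $[L]=\{1,\ldots,L\}$. Let $P_0,\ldots,P_L$ be unknown distributions on a space $\calX$. We observe $X_1,X_2,\ldots$, drawn i.i.d.\ from $P_\theta$, and test $H_0:\theta=0$ against $H_1:\theta\in[L]$.

A classifier $g:\calX\to\calL$ has been trained on independent offline data. As in~\cite[Section~3.1]{HS2026}, we condition on those data, so that $g$ is fixed. Put $Z_t=g(X_t)$, and let $\calF_t$ be generated by $Z_1,\ldots,Z_t$. We write $\PP_\theta$ and $\EE_\theta$ for probability and expectation when the stream comes from $P_\theta$, and set $\bp_\theta[j]=\PP_\theta(Z_1=j)$. The classifier is \emph{separable} if
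\[
\bp_\theta[\theta]>\bp_\theta[j]\qquad\text{for all distinct }\theta,j\in\calL .
\]
In that case each alternative $\theta\in[L]$ has a gap
\[
\Delta_\theta=\bp_\theta[\theta]-\bp_\theta[0]\in(0,1].
\]
Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ is the Euclidean norm.

\section{Main Results}
\label{sec:main}

We recall the test in Section~\ref{sec:rule}. In Section~\ref{sec:analysis} we state its guarantees and compare them with those of~\cite{HS2026}.

\subsection{The stopping rule}
\label{sec:rule}

Let $\hat\bp_t$ be the empirical distribution of $Z_1,\ldots,Z_t$, with $\hat\bp_0$ uniform. The leader and the payoff in round $t\ge1$ are
\[
\hat j_t=\argmax_{j\in\calL}\hat\bp_{t-1}[j],
\qquad
D_t=\ind_{Z_t=\hat j_t}-\ind_{Z_t=0}\in\{-1,0,1\},
\]
with any deterministic rule for ties. For $\alpha\in(0,1)$, define
\begin{equation}
\label{eq:test}
K_n(\lambda)=\prod_{t=1}^n(1+\lambda D_t),
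\qquad
W_n=\int_0^1K_n(\lambda)\,d\lambda,
\qquad
\tau=\inf\{n\ge1:W_n\ge1/\alpha\},
\end{equation}
so that $W_0=1$. The test rejects $H_0$ at time $\tau$. This is the rule of~\cite[Section~3.1.1]{HS2026}, written after the substitution $\lambda\mapsto-\lambda$.

\subsection{Theoretical analysis of the test}
\label{sec:analysis}

The following is~\cite[Theorem~3.2]{HS2026} with explicit constants.

\begin{theorem}
\label{thm:main}
Let $g$ be separable and let $\alpha\in(0,1)$. Then $\PP_0(\tau<\infty)\le\alpha$. Moreover, for every $\theta\in[L]$, we have $\PP_\theta(\tau<\infty)=1$ and
\begin{equation}
\label{eq:main}
\EE_\theta[\tau]\le\frac{16\log\bigl(1/(\alpha\Delta_\theta)\bigr)+178}{\Delta_\theta^2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The next two remarks are not part of it. They check that~\eqref{eq:main} implies both the asymptotic and the non-asymptotic form of the original bound.

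\begin{remark}[The asymptotic form]
If $\alpha\Delta_\theta\le1/2$, then~\eqref{eq:main} gives $\EE_\theta[\tau]\le273\log(1/(\alpha\Delta_\theta))/\Delta_\theta^2$, uniformly in $L$ and in the distributions. An additive term is needed to cover all parameters, since $\tau\ge1$ while the logarithm vanishes as $\alpha\Delta_\theta\to1$.
\end{remark}

\begin{remark}[The non-asymptotic form]
Write $\Delta=\Delta_\theta$. The explicit bound stated in~\cite[Appendix~B]{HS2026} is
\[
B=\max\Bigl\{N_0,\,N_1,\,\frac{32\log(1/\alpha)}{\Delta^2}\Bigr\}+\frac{(L+2)\pi^2}{6},
\]
where $N_0$ and $N_1$ are positive integers and $y:=\Delta^2N_0\ge32\log(2N_0^3)$. Thus $y>22$ and $y\ge96\log y+192\log(1/\Delta)$. Applying the latter inequality twice gives first $y>296$ and then $y>546+192\log(1/\Delta)$. A maximum is at least the average of two of its entries, so
\[
\Delta^2B\ge\frac y2+16\log\frac1\alpha>273+16\log\frac1{\alpha\Delta}.
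\]
Hence the right side of~\eqref{eq:main} is smaller than $B$ for all $\alpha$, $\Delta$ and $L$.
\end{remark}

\section{Extensions}
\label{sec:extensions}

The proof uses little about either the label distribution or the mixture. We record one consequence for each.

\subsection{Training-testing mismatch}

Suppose that, after a distribution shift, the labels are i.i.d.\ with an arbitrary law $\tilde\bp$ on $\calL$. Put $\tilde\Delta=\max_j\tilde\bp[j]-\tilde\bp[0]$. The proof never uses uniqueness of the most likely label. If $\tilde\Delta=0$, its first part shows that the test stops with probability at most $\alpha$. If $\tilde\Delta>0$, its second part, with $\theta$ any maximizer of $\tilde\bp$, gives~\eqref{eq:main} with $\tilde\Delta$ in place of $\Delta_\theta$. This includes the shifts that preserve separability, which are treated in~\cite[Section~4.1]{HS2026}.

\subsection{Other mixtures of bets}

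Replace $d\lambda$ in~\eqref{eq:test} by a probability measure on $[0,1]$ that gives mass $w>0$ to $[\Delta_\theta/4,\Delta_\theta/2]$. The proof then applies with $\ell=\log(2/(\alpha w))$. The test still has level $\alpha$, and
\[
\EE_\theta[\tau]\le\frac{16\log\bigl(2/(\alpha w)\bigr)+144}{\Delta_\theta^2}.
\]
In particular, the finite-grid implementation of~\cite[Remark~3.1]{HS2026} is covered as soon as one grid point lies in this interval.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The main theorem of~\cite{HS2026} follows from computing the expected total payoff at the stopping time and bounding it from both sides. The cost of learning the leader is controlled by a second moment, independently of the number of labels. We have not optimized the constants, and we do not address the question, raised in~\cite{HS2026}, of whether the test is asymptotically optimal on every instance. It would also be useful to know which other tests with learned payoffs admit an analogue of Lemma~\ref{lem:leader}.

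\newpage
\appendix

\section{Additional Background}
\label{app:background}

\begin{fact}[Optional stopping]
\label{fact:stopping}
If $\{M_t\}_{t\ge0}$ is adapted and integrable, and $\sigma$ is a bounded stopping time, then
\[
\EE[M_\sigma-M_0]=\sum_{t\ge0}\EE\bigl[\ind_{\sigma>t}\,\EE[M_{t+1}-M_t\mid\calF_t]\bigr].
\]
\end{fact}

Indeed, $M_\sigma-M_0$ equals the finite sum $\sum_{t\ge0}\ind_{\sigma>t}(M_{t+1}-M_t)$, and $\{\sigma>t\}\in\calF_t$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

The leader $\hat j_{t+1}$ is $\calF_t$-measurable, and $Z_{t+1}$ is independent of $\calF_t$. Hence, for every $\theta\in\calL$,
\begin{equation}
\label{eq:drift}
\EE_\theta[D_{t+1}\mid\calF_t]=\bp_\theta[\hat j_{t+1}]-\bp_\theta[0].
\end{equation}

\paragraph{Under $H_0$.}
This part is Ville's argument~\cite{Ville1939}, as in~\cite{HS2026}. By~\eqref{eq:drift} and separability, the increment $W_{t+1}-W_t=D_{t+1}\int_0^1\lambda K_t(\lambda)\,d\lambda$ has nonpositive conditional mean. Since $W\ge0$, Fact~\ref{fact:stopping} gives $\PP_0(\tau\le n)/\alpha\le\EE_0[W_{\tau\wedge n}]\le1$. Now let $n\to\infty$.

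\paragraph{Under $H_1$.}
Fix $\theta\in[L]$ and drop it from $\PP_\theta$, $\EE_\theta$, $\bp_\theta$ and $\Delta_\theta$. Let $S_t=D_1+\cdots+D_t$, with $S_0=0$. We need one lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:leader}
If $\sigma\ge1$ is a bounded stopping time with mean $m$, then $\EE[S_\sigma]\ge\Delta m-6\sqrt m$.
\end{lemma}

Fix $n\ge1$, and put $\sigma=\tau\wedge n$, $m=\EE[\sigma]$ and $\ell=\log(8/(\alpha\Delta))>0$. The wealth at most doubles in a round, so $W_\sigma\le2W_{\sigma-1}<2/\alpha$. The interval $[\Delta/4,\Delta/2]$ has length $\Delta/4$, and $K_\sigma\ge0$ on $[0,1]$. So on each sample path some $\lambda$ in this interval satisfies $K_\sigma(\lambda)\le8/(\alpha\Delta)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, this $\lambda$ satisfies $\lambda S_\sigma-\lambda^2\sigma\le\log K_\sigma(\lambda)\le\ell$. Therefore, on every path,
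\[
S_\sigma\le\lambda\sigma+\frac{\ell}{\lambda}\le\frac{\Delta\sigma}{2}+\frac{4\ell}{\Delta}.
\]
Taking expectations of the outer terms and applying Lemma~\ref{lem:leader} gives~\eqref{eq:sandwich}. By the AM--GM inequality,
\[
\frac{\Delta m}{2}\le\frac{4\ell}{\Delta}+6\sqrt m\le\frac{4\ell}{\Delta}+\frac{\Delta m}{4}+\frac{36}{\Delta},
\qquad\text{so}\qquad
\EE[\tau\wedge n]=m\le\frac{16\ell+144}{\Delta^2}.
\]
Let $n\to\infty$. As $16\log8+144<178$, monotone convergence proves~\eqref{eq:main}. In particular, $\tau<\infty$ almost surely. \qed

\subsection{Proof of Lemma~\ref{lem:leader}}
\label{app:lemma}

Let $r_t=\bp[\theta]-\bp[\hat j_{t+1}]$. The right side of~\eqref{eq:drift} equals $\Delta-r_t$, so Fact~\ref{fact:stopping} gives
\begin{equation}
\label{eq:wald}
\EE[S_\sigma]=\Delta m-\sum_{t\ge0}\EE[r_t\ind_{\sigma>t}].
\end{equation}
Let $V_t=t(\hat\bp_t-\bp)$ be the centered vector of label counts. Since $\hat\bp_t[\hat j_{t+1}]\ge\hat\bp_t[\theta]$,
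\[
t\,r_t\le V_t[\hat j_{t+1}]-V_t[\theta]\le\sqrt2\,\|V_t\|.
\]
The increments of $V$ are i.i.d.\ with mean zero, so
\[
\EE\bigl[\|V_{t+1}\|^2-\|V_t\|^2\mid\calF_t\bigr]=\sum_{j\in\calL}\bp[j](1-\bp[j])\le1 .
\]
For $t\ge1$, Fact~\ref{fact:stopping} and Markov's inequality therefore give, respectively,
\[
\EE\|V_{\sigma\wedge t}\|^2\le\EE[\sigma\wedge t]\le m\wedge t
\qquad\text{and}\qquad
\PP(\sigma>t)\le\frac{m\wedge t}{t}.
\]
On $\{\sigma>t\}$ we have $V_t=V_{\sigma\wedge t}$. By the Cauchy--Schwarz inequality,
\[
\EE[r_t\ind_{\sigma>t}]\le\frac{\sqrt2}{t}\,\EE\bigl[\|V_{\sigma\wedge t}\|\,\ind_{\sigma>t}\bigr]\le\sqrt2\,\frac{m\wedge t}{t^{3/2}} .
\]
The function $t\mapsto(m\wedge t)/t^{3/2}$ is decreasing and $m\ge1$, so
\[
\sum_{t\ge1}\frac{m\wedge t}{t^{3/2}}\le1+\int_1^m\frac{dt}{t^{1/2}}+\int_m^\infty\frac{m\,dt}{t^{3/2}}=4\sqrt m-1 .
\]
Finally $r_0\le1$, so the sum in~\eqref{eq:wald} is at most $1+\sqrt2\,(4\sqrt m-1)\le6\sqrt m$. \qed

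\end{document}
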